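# PoseGap: Provable Limits of PointGuard on 3D Objects in Unknown Pose

Claude

*Autonomous unpublished manuscript*

## Abstract

A 3D point cloud classifier on a robot or a vehicle must recognize an object however it is placed, even after an attacker has tampered with some of its points. PointGuard protects a base classifier by voting over random subsamples of $k$ points, and its certificate is tight for given vote proportions. However, this does not say how much can be certified when $k$ and the base classifier are chosen as well as possible.

In this work, we answer this question for two known $n$-point objects that differ in at least $D$ points in all poses, under point addition, modification, and perturbation attacks. An unrestricted classifier tolerates $\lfloor (D-1)/2\rfloor$ perturbed points. Our first result is that, when $\ln n\ll D\ll n$, the best PointGuard certificate that holds in all poses is $(1+o(1))D/\log_2 n$ for the worst pair of objects. Our second result allows the coordinates to jitter. For large $n$ and $D\le n/10$, the worst-case value then drops to $\Theta(D^2/(n\ln n))$, up to rounding. In particular, it is zero for some pairs with $D$ of order $\sqrt{n\ln n}$. Moreover, for each $\varepsilon>0$, we construct pairs with $D\ge n/4$ on which modifying $\varepsilon n$ points defeats PointGuard with every base classifier and every $k\le c_\varepsilon\ln n$.

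## 1. Introduction

Point cloud classifiers can be misled by a few added, deleted, or modified points. Liu, Jia, and Gong [15] proposed PointGuard as a certified defense. It applies a base classifier to random $k$-point subsamples, returns the most likely label, and converts the vote margin into a *certified perturbation size*. They proved that the conversion cannot be improved without further information about the base classifier, and they left the use of such information as future work.

Their tightness theorem chooses the *worst* base classifier with a given margin. A defender, however, wants the *best* base classifier for a given task, and may change the architecture, the training, and $k$. It is therefore natural to ask whether these choices can bring PointGuard close to the robustness that the task allows.

**Our work:** We study a basic 3D task: deciding which of two known rigid objects is present when the pose is unknown. There is nothing to learn in this task, and we place no computational limit on the base classifier. Any loss is thus due to subsampling and its certificate. Suppose the objects have $n$ points each and always differ in at least $D$ points. We obtain the following values for the worst pair.

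| Setting | Best PointGuard certificate |
|---|---|
| Known pose, exact coordinates | every $r<(D-1)/2$ |
| Unknown pose, exact coordinates, $\ln n\ll D\ll n$ | $(1+o(1))\,D/\log_2 n$ |
| Unknown pose, jitter, large $n$, $D\le n/10$ | $\Theta(D^2/(n\ln n))$, up to rounding |

In every row, an unrestricted classifier tolerates $\lfloor(D-1)/2\rfloor$ perturbed points. The limits in the last two rows hold for all $k$ and all base classifiers, and we give base classifiers that match them.

We also bound what knowledge of the base classifier can achieve. When $k$ is at most a small multiple of $\ln n$, we give objects and an actual attack that succeeds against every base classifier.

Our results are asymptotic and concern worst-case objects. They make no claim about benchmark datasets or about deletion-only attacks.

Our contributions are the following:

- We determine the worst-case limit of PointGuard's certificate in unknown pose, including the leading constant for exact coordinates.
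- We show that, for objects that differ in $n/4$ points, $k=\Theta(\ln n)$ is necessary in the worst case, and sufficient, to actually withstand $n/16$ modifications.
- We show that the later defense PointCert [23] also loses a logarithmic factor on some pairs.

## 2. Background and Related Work

**Existing certified defenses:** PointGuard belongs to the family of randomized smoothing [6] and randomized ablation [13]. PointCert [23] replaces random subsamples with a hash-based partition and has a deterministic certificate. Its tightness theorem also chooses a worst-case base classifier. Schuchardt and Günnemann [19] use rigid-motion invariance of a given classifier to strengthen Gaussian smoothing certificates.

**Existing limits on certification:** Blum et al. [3] and Kumar et al. [12] limit additive smoothing against $\ell_\infty$ and related attacks in high dimension. For data poisoning, Wang et al. [22] conjecture that voting with the best base learner is optimal up to a constant factor. We know of no earlier bound that compares PointGuard, optimized over $k$ and the base classifier, with the most robust classifier for a geometric task.

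**Recognition from small subsets:** Generic point sets are determined by their distances [4], and finite planar sets by their subsets of at most 18 points [17]. These results need only *some* difference between two subsample distributions, whereas a certificate needs a large one.

The closest technical work is in property testing. Babai and Chakraborty [2] bound the queries needed to test equivalence of strings under a permutation group, such as cyclic shifts, where a logarithm of the group size appears. Goldreich and Shinkar [8] study tests with few queries and a small advantage, which can be quadratic in the distance. Our setting has two further difficulties. First, we must bound the advantage divided by $k$ for all $k$ at once. Second, the group is infinite, so the leading constant depends on how many rigid motions can nearly align two clouds.

**Borrowed techniques:** We use the second-moment method for mixtures [10], Scheffé-type tests [7], and the structure of approximate linear groups [5, 21]. Our attack uses the averaging argument for bounded-order perceptrons [16] and limited independence from expanders [20]. Our PointCert example uses the near-independence of quadratic characters [1].

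## 3. Our Limits

We first define the task. Then, we derive the limits on the certificate and show that they are tight. Finally, we turn to actual attacks.

### 3.1. Defining the Recognition Task

**PointGuard's certificate:** A point cloud is a finite subset of $\mathbb R^3$. The perturbation size
$$\eta(T,T')=\max(|T|,|T'|)-|T\cap T'|$$
is a metric. A base classifier $f$ is any map from $k$-point clouds to $\{1,2\}$.

Let $T$ have $n$ points and true label $y$. Let $p_y$ be the probability that $f$ returns $y$ on a uniformly random $k$-subset of $T$. The *margin* of $T$ is $\gamma=2p_y-1$. By Theorem 1 and Corollaries 1 and 2 of [15], a size $r$ is certified under the following conditions:

$$\text{modification:}\quad \binom{n-r}{k}\Big/\binom nk>1-\frac\gamma2, \tag{1}$$

$$\text{perturbation:}\quad \max_{|t-n|\le r}\frac{\binom tk-2\binom{\max(n,t)-r}{k}}{\binom nk}+1<\gamma, \tag{2}$$

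$$\text{addition:}\quad \binom{n+r}{k}\Big/\binom nk<1+\gamma. \tag{3}$$

Fix any one of these attack types. Let $r^*(T)$ be the largest certified $r\ge1$, or $0$ if there is none. We give PointGuard the exact value of $\gamma$. Valid Monte Carlo bounds can only lower $r^*$.

**Tasks:** A *pose* is an orientation-preserving rigid motion of $\mathbb R^3$. A *task* $(A,B,\sigma)$ consists of two $n$-point clouds and a jitter level $\sigma\ge0$.

If $\sigma=0$, the task is *exact*, and a *view* of $A$ is a cloud $gA$ for a pose $g$. If $\sigma>0$, a view of $A$ is an $n$-point cloud obtained from some $gA$ by moving each point by less than $\sigma$. Views of $A$ have label 1 and views of $B$ have label 2.

The *separation* is the least value of $\eta$ between a view of $A$ and a view of $B$. If it is at least $D$, then returning the label of a nearest view tolerates $\lfloor(D-1)/2\rfloor$ perturbed points. The best that PointGuard can certify is
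$$\operatorname{Cert}(A,B,\sigma)=\max_{1\le k\le n}\ \max_f\ \min_{\text{views }T} r^*(T).$$
We do not require $f$ to be invariant under rigid motions.

### 3.2. Deriving the Limits on the Certified Perturbation Size

**Overview of our derivation:** Any certified size is less than $\gamma n/k$. We therefore need objects on which the margin stays tiny until $k$ is large.

We place equal clusters at the vertices of a regular polygon and remove one point from some of them. The two objects differ in the pattern of these holes. A small subsample cannot locate the holes, because it does not reveal the rotation. We quantify this with a chi-square bound. Its linear term vanishes by symmetry, which lets us control $\gamma/k$ even for small $k$.

With exact coordinates, each cluster is a single point. With jitter, the points within a cluster are interchangeable, and a hole in a large cluster is much harder to notice.

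**Theorem 1 (Exact coordinates).** *Suppose $D/\ln n\to\infty$ and $D/n\to0$. Then there are exact tasks with $n$ points and separation at least $D$ such that*
$$\operatorname{Cert}\le(1+o(1))\frac{D}{\log_2 n}.$$

**Theorem 2 (Jittered coordinates).** *For all sufficiently large $n$ and all integers $1\le D\le n/10$, there is a task with $n$ points, $\sigma>0$, and separation at least $D$ such that*
$$\operatorname{Cert}\le\frac{3200\,D^2}{n\ln n}.$$
*The ratio of $\sigma$ to the diameter of the objects can be made arbitrarily small.*

*Proof.* Both theorems are proved in Section B of the Supplementary Material. ∎

Since $\operatorname{Cert}$ is an integer, Theorem 2 has the following consequence.

**Corollary 1 (No certificate).** *For large $n$, some jittered task has separation at least $\sqrt{n\ln n}/60$ and $\operatorname{Cert}=0$.*

Next, we show that no task is substantially harder than these.

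**Theorem 3 (Tightness of the limits).**

*(a) Suppose $D/\ln n\to\infty$ and $D/n\to0$. Every exact task with separation at least $D$ has $\operatorname{Cert}\ge(1-o(1))D/\log_2 n$, uniformly over such tasks.*

*(b) For all sufficiently large $n$, every task with separation at least $D\ge1$ has $\operatorname{Cert}\ge\lfloor D^2/(2005\,n\ln n)\rfloor$.*

*Proof.* See Sections C and D of the Supplementary Material. ∎

A union bound over all combinatorial types of poses would lose a constant factor in part (a). We avoid this loss by showing that only $n^{1+o(1)}$ alignments matter in three dimensions.

### 3.3. Attacking PointGuard with an Arbitrary Base Classifier

Theorems 1 and 2 limit the certificates (1)–(3). The next theorem limits PointGuard's actual robustness, and hence every sound certificate.

**Theorem 4 (Attack on small subsamples).** *There is an absolute constant $C$ with the following property. For every $0<\varepsilon\le1/8$ and every $k\ge1$, there is an exact task with $k\le n\le\exp(Ck\ln^2(1/\varepsilon))$ points and separation at least $n/4$. On this task, for every subsample size at most $k$ and every base classifier, modifying at most $\varepsilon n$ points of some view makes PointGuard err or tie.*

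*Proof.* See Section E of the Supplementary Material. ∎

The logarithmic range of $k$ cannot be extended beyond a constant factor when $\varepsilon\le1/16$.

**Theorem 5 (Robustness of large subsamples).** *Let $n$ be sufficiently large, let a task have separation at least $D\ge1$, and let $400(n/D)^2\ln n\le k\le n$. Then some base classifier has $p_y\ge3/4$ on every $n$-point cloud obtained from a view with label $y$ by modifying at most $D/4$ points.*

*Proof.* See Section D of the Supplementary Material. ∎

## 4. Comparisons

Our results quantify over all base classifiers, so we compare defenses and settings analytically.

**Comparing with PointCert:** PointCert [23] partitions space into cells using a hash function. It classifies the part of the cloud in each nonempty cell and takes a vote. Its certified size is at most half the lead of the winning label.

**Theorem 6 (PointCert).** *For infinitely many $n$, there is an exact task with separation at least $n/2$ and the following property. For every fixed partition of $\mathbb R^3$ and every base classifier, some view is misclassified or has a PointCert certificate of $O(n/\ln n)$.*

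*Proof.* See Section F of the Supplementary Material. ∎

**Impact of the unknown pose:** Suppose the only views are $A$ and $B$ themselves. Take $k=1$. Give label 1 to $A\setminus B$ and label 2 to $B\setminus A$, and split $A\cap B$ as evenly as possible. Then $\gamma\ge(D-1)/n$, and (1) holds for every $r<(D-1)/2$. The logarithmic loss in Theorem 1 is thus caused by the pose.

**Impact of the attack type:** Theorem 1 does not extend to deletion-only attacks. For an exact task, take $k=n-D+1$. No subsample fits both objects, so some $f$ has $\gamma=1$. Corollary 3 of [15] then certifies $D-1$ deletions.

## 5. Conclusion

We determined how far the choice of $k$ and of the base classifier can improve PointGuard's certificate on the worst pair of objects in unknown pose. In the stated ranges of $D$, the answer is $(1+o(1))D/\log_2 n$ for exact coordinates and of order $D^2/(n\ln n)$ under jitter. Knowledge of the base classifier cannot guarantee linear robustness when $k=o(\ln n)$. Finding the leading constant under jitter remains open.

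# Supplementary Material

## A. Preliminaries

We use five published facts.

**Fact 1** [9]. Consider a sum of $m$ values from an interval of length $w$, which are independent or sampled uniformly without replacement. Each one-sided deviation of at least $t$ from the mean has probability at most $\exp(-2t^2/(mw^2))$.

**Fact 2** [11]. For integers $1\le k\le n$, we have $\Pr(\mathrm{Bin}(n,k/n)\ge k)\ge1/2$.

**Fact 3** [18]. Any $m$ polynomials of degree at most 2 in 12 real variables realize $O(m^{12})$ sign vectors in $\{-,0,+\}^m$.

A pose is described by 12 numbers. Hence, for fixed $n$-point clouds $T,T'$ and fixed $t\ge0$, the signs of $\|x-gx'\|^2-t^2$ over $(x,x')\in T\times T'$ form $O(n^{24})$ patterns as the pose $g$ varies.

**Fact 4** ([5, Theorem 2.5] with [21, Corollary 3.10]). There is an absolute constant $C$ with the following property. Let $\Sigma\subset \mathrm{GL}_4(\mathbb R)$ be finite, closed under inverses, and contain the identity. If $|\Sigma^3|\le K|\Sigma|$ with $K\ge2$, then $\Sigma$ is covered by at most $K^C$ left cosets of a nilpotent subgroup.

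**Fact 5** (Weil; [14, Theorem 5.41]). Let $\chi$ be the quadratic character modulo an odd prime $q$. For nonempty $V\subseteq\mathbb Z_q$, we have $|\sum_s\prod_{x\in V}\chi(x-s)|\le|V|\sqrt q$.

**Lemma 1.** *For $r\ge1$, (1) implies (2), and (2) implies (3). Moreover, (3) implies*
$$r<\gamma n/k,\qquad r<n(2^{1/k}-1),\qquad k\le n/2 .$$

*Proof.* Assume (1), and put $\rho=\binom{n-r}k/\binom nk>1/2$. For $t\le n$, the numerator in (2) is at most $\binom nk(1-2\rho)$. For $t\ge n$, we have $\binom{t-r}k/\binom tk\ge\rho$, so the numerator is at most $\binom tk(1-2\rho)\le\binom nk(1-2\rho)$. The left side of (2) is therefore at most $2-2\rho<\gamma$. Taking $t=n+r$ in (2) gives (3).

From (3) we get $(1+r/n)^k<1+\gamma\le2$, which gives the first two bounds. We also get $(n+1)/(n+1-k)=\binom{n+1}k/\binom nk<2$, which gives the third. ∎

## B. Proof of Theorems 1 and 2

**Building the objects:** Fix integers $N\ge9$, $M\ge1$, and $1\le h\le N/2$. Put
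$$n=NM-h,\qquad H=h/M.$$
Let $v_x$, for $x\in\mathbb Z_N$, be the vertices of a regular polygon on the unit circle. Let $\omega$ be the least gap between distinct values of $\|v_x-v_{x'}\|$, including the value zero.

In the exact case, we take $M=1$ and $C_x=\{v_x\}$. In the jittered case, we take any $0<\sigma<\omega/6$. We let $C_0$ consist of $M$ points at distance less than $\sigma/2$ from $v_0$, and we let $C_x$ be its rotation by $2\pi x/N$.

For an $h$-subset $X\subset\mathbb Z_N$, let $A_X$ be the union of the clusters $C_x$ with one point removed from $C_x$ for each $x\in X$. We choose two $h$-subsets $X,Y$ such that
$$\Big|\sum_{x\in X}e^{2\pi ijx/N}\Big|^2\le8h\ln N\quad\text{for all }j\ne0,\text{ and likewise for }Y, \tag{4}$$
$$|(\pm X+s)\cap Y|\le h^2/N+\sqrt{2h\ln N}\quad\text{for both signs and all }s. \tag{5}$$

To see that they exist, choose them independently and uniformly. Fact 1, applied to real and imaginary parts, shows that each inequality in (4) fails with probability at most $4N^{-2}$. Each inequality in (5) fails with probability at most $N^{-4}$. The total is at most $8/N+2/N^3<1$. Our objects are $A=A_X$ and $B=A_Y$.

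**Lemma 2.** *The separation is at least $h-h^2/N-\sqrt{2h\ln N}$.*

*Proof.* Consider views of $A$ and $B$ in poses $g$ and $g'$. If a common point comes from cluster $x$ of $A$ and cluster $y$ of $B$, then $\|gv_x-g'v_y\|\le3\sigma$. For two such pairs $(x,y)$ and $(x',y')$, the lengths $\|v_x-v_{x'}\|$ and $\|v_y-v_{y'}\|$ differ by at most $6\sigma<\omega$, so they are equal. These pairs thus form a distance-preserving bijection between two sets of vertices.

This bijection extends to a map $\pi(x)=\pm x+s$. For at most two vertices this is immediate. For three or more, the bijection extends to a planar isometry that preserves the circumcircle and sends a vertex to a vertex.

The number of common points is therefore at most
$$\sum_x\min\big(M-1_X(x),\,M-1_Y(\pi x)\big)=n-h+|\pi X\cap Y|.$$
Now apply (5). ∎

**Lemma 3.** *Let $p=k/n\le1/2$ and $\lambda=Hp/(1-p)$. For every $f$, some view has margin*
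$$\gamma\le6\lambda e^{\lambda/2}\sqrt{(\ln N)/N}.$$

*Proof.* Choose $s\in\mathbb Z_N$ uniformly. From the union of all clusters, remove an independent uniform point of $C_x$ for each $x\in X+s$. The result $T_X$ is a view of $A$. Define $T_Y$ in the same way.

Let $\tau_j$ be the total variation distance between the laws of uniform $j$-subsets of $T_X$ and $T_Y$. Then $\mathbb E\gamma(T_X)+\mathbb E\gamma(T_Y)\le2\tau_k$, so some view has margin at most $\tau_k$. Further subsampling cannot increase total variation, so $\tau_j$ is nondecreasing in $j$.

Let $P_X$ and $P_Y$ be the laws obtained by keeping each point of $T_X$ and $T_Y$ independently with probability $p$. By Fact 2,
$$\mathrm{TV}(P_X,P_Y)=\sum_j\Pr(\mathrm{Bin}(n,p)=j)\,\tau_j\ge\tau_k/2. \tag{6}$$

Let $\mu_1$ be the law of the retained part of a full cluster. Let $\mu_0$ be that of a cluster with one random point removed. On a set of $j$ points, $\mu_0/\mu_1=(M-j)/(M(1-p))$. The binomial variance formula gives
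$$\sum\frac{(\mu_0-\mu_1)^2}{\mu_1}=\frac{p}{M(1-p)}.$$
Put $\theta=1-h/N\ge1/2$ and $\nu=\theta\mu_1+(1-\theta)\mu_0$. Then
$$\kappa:=\sum\frac{(\mu_0-\mu_1)^2}{\nu}\le\frac{p}{\theta M(1-p)}=\frac{\lambda}{\theta h}.$$

Let $\xi=1_X-h/N$ and $Z_s=\sum_x\xi(x)\xi(x+s)$. Given the rotation $s$, the clusters are independent, and cluster $x$ has law $\nu+\xi(x-s)(\mu_0-\mu_1)$. Averaging over two independent rotations gives
$$1+\chi^2(P_X\|\nu^{\otimes N})=\frac1N\sum_s\prod_x\big(1+\kappa\xi(x)\xi(x+s)\big)\le\frac1N\sum_se^{\kappa Z_s}.$$
The inequality is valid because each factor is an inner product of likelihood ratios, hence nonnegative.

We have $\sum_sZ_s=0$ and $|Z_s|\le Z_0=\theta h$, so $|\kappa Z_s|\le\lambda$. Parseval's identity and (4) give
$$\sum_sZ_s^2=\frac1N\sum_j|\hat\xi(j)|^4\le8h\ln N\cdot\theta h.$$
Hence $\kappa^2\sum_sZ_s^2\le16\lambda^2\ln N$. Using $e^u\le1+u+u^2e^{|u|}/2$, we obtain
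$$\chi^2(P_X\|\nu^{\otimes N})\le8\lambda^2e^\lambda(\ln N)/N.$$
The same bound holds for $P_Y$. The lemma follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality, and (6), since $2\sqrt8<6$. ∎

**Bounding the certificate:** Fix $0<\delta<1$ and put $L=(1-\delta)\ln N$. Suppose every view has $r^*\ge r\ge1$. Lemma 1 gives $p\le1/2$. If $\lambda\le L$, then Lemmas 1 and 3 give
$$r\le12HN^{-\delta/2}\sqrt{\ln N}. \tag{7}$$
If $\lambda>L$, then the definition of $\lambda$ and $p\le1/2$ give
$$n/k<1+H/L\qquad\text{and}\qquad L<H. \tag{8}$$

**Proof of Theorem 1:** Take $M=1$, $h=\lceil(1+\delta)D\rceil$, and $N=n+h$. By Lemma 2, the separation is at least $(1-o(1))h\ge D$.

In case (7), $r=o(D/\ln n)$. In case (8), $k>nL/(h+L)\to\infty$, so Lemma 1 gives
$$r<n(2^{1/k}-1)=(\ln2+o(1))\frac nk\le\Big(\frac{1+\delta}{1-\delta}+o(1)\Big)\frac D{\log_2n}.$$
Let $\delta$ tend to zero sufficiently slowly. ∎

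**Proof of Theorem 2:** Take $\delta=1/2$. For large $N$, case (7) gives $r\le4H/\ln N$. Case (8) gives $r<n/k<2H/L=4H/\ln N$. Thus $\operatorname{Cert}\le4H/\ln N$.

Put $D'=\max(D,\lceil\sqrt n\rceil)$, and choose
$$M=\Big\lfloor\frac n{10D'}\Big\rfloor,\qquad N=\Big\lfloor\frac n{M-1/2}\Big\rfloor,\qquad h=NM-n.$$
Then $M\ge n/(20D')$, $10D'\le N\le40D'$, and $M\le D'/10\le N/100$. The definition of $N$ gives $N/2-M<h\le N/2$.

By Lemma 2, the separation is at least $0.24N-\sqrt{N\ln N}\ge N/10\ge D$. Also, $H\le400D'^2/n$ and $\ln N\ge\frac12\ln n$. Therefore
$$\operatorname{Cert}\le3200D'^2/(n\ln n).$$
This is the claim if $D'=D$. Otherwise the right side is less than 1 for large $n$, so $\operatorname{Cert}=0$. ∎

## C. Proof of Theorem 3(a)

We first count the approximate symmetries of a cloud.

**Lemma 4.** *Let $B$ have $n$ points, with fewer than $n/2$ on any line. Let $\Sigma(\varepsilon)$ be the set of poses $g$ with $|gB\cap B|\ge(1-\varepsilon)n$. If $\varepsilon=\varepsilon(n)>0$ tends to zero, then $|\Sigma(\varepsilon)|\le n^{1+o(1)}$, uniformly in $B$.*

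*Proof.* Each $\Sigma(\varepsilon)$ contains the identity and is closed under inverses. The triangle inequality gives $\Sigma(\varepsilon)^3\subseteq\Sigma(3\varepsilon)$. Every pose in $\Sigma(1/2)$ maps three noncollinear points of $B$ into $B$, and these points and their images determine it. Hence $|\Sigma(1/2)|\le n^6$.

Put $J=\lfloor\log_3(1/(8\varepsilon))\rfloor$, which tends to infinity, and put $K=\max(2,n^{6/J})=n^{o(1)}$. For some $0\le j<J$, the set $\Sigma=\Sigma(3^j\varepsilon)$ satisfies $|\Sigma^3|\le K|\Sigma|$. Represent poses by $4\times4$ matrices and apply Fact 4. After intersecting with the group of poses, we find that $K^C$ left cosets of a nilpotent group $\Lambda$ of poses cover $\Sigma$.

We claim that there are a line $\ell$ and a subgroup $\Lambda_0\le\Lambda$ of index at most 2 whose nonidentity elements fix no point outside $\ell$.

The linear parts of $\Lambda$ form a nilpotent group. If it is nontrivial, it contains a nontrivial central rotation, whose axis is preserved by all linear parts. In either case, the linear parts of a subgroup $\Lambda_0$ of index at most 2 fix a common unit vector $u$. If $\Lambda_0$ consists of translations, the claim holds for any $\ell$.

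Otherwise, $\Lambda_0$ induces on the plane $\mathbb R^3/\mathbb Ru$ a nilpotent group of orientation-preserving motions that contains a nontrivial rotation. Let $R$ be the linear part of this rotation. If the planar group contained a translation by $v\ne0$, its iterated commutators would include the translations by $(R-I)^iv\ne0$ for all $i$, contradicting nilpotency. All its commutators are translations, so the planar group is abelian and fixes the center of the rotation. Thus $\Lambda_0$ consists of screw motions about one line $\ell$, which proves the claim.

Each $g\in\Sigma\subseteq\Sigma(1/8)$ maps at least $3n/8$ points of $B\setminus\ell$ into $B$. Within one left coset of $\Lambda_0$, a pair $(b,gb)$ with $b\notin\ell$ determines $g$. There are at most $n^2$ such pairs in $B\times B$, so each coset contains at most $3n$ elements of $\Sigma$. Hence $|\Sigma(\varepsilon)|\le|\Sigma|\le6K^Cn$. ∎

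**Building the classifier:** Fix $0<\delta<1$ and put $k=\lceil(1+\delta)(n/D)\ln n\rceil=o(n)$. Let $f(S)=1$ if $S\subseteq gA$ for some pose $g$, and let $f(S)=2$ otherwise.

This classifier never errs on a view of $A$. It is pose-invariant, so it remains to bound its error on a uniform $k$-subset $S$ of $B$. An error means that $S\subseteq E_g:=B\cap gA$ for some $g$. Since $|E_g|\le n-D$,
$$\Pr(S\subseteq E_g)\le e^{-k(n-|E_g|)/n}\le n^{-1-\delta}. \tag{9}$$

By Fact 3, there are $O(n^{24})$ distinct sets $E_g$. Those of size at most $n-25D$ each have probability at most $n^{-25}$, so together they contribute $o(1)$. Let $\mathcal G$ be the set of poses with $|E_g|>n-25D$. We may assume it is nonempty.

**Case 1: every line contains fewer than $n/2$ points of $B$.** Fix $g_0\in\mathcal G$. By the triangle inequality, $gg_0^{-1}\in\Sigma(50D/n)$ for every $g\in\mathcal G$. Lemma 4 gives $|\mathcal G|\le n^{1+o(1)}$. By (9), these poses contribute $o(1)$.

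**Case 2: a line $\ell$ contains at least $n/2$ points of $B$.** Put $m=|B\setminus\ell|$ and $O_g=E_g\setminus\ell$. For $g\in\mathcal G$, the line $g^{-1}\ell$ contains at least $0.4n$ points of $A$ and misses at most $m+25D$ of them. For large $n$, there are at most two such lines.

Given such a line $\ell'$ and points $a\notin\ell'$ and $b\notin\ell$, at most two poses map $\ell'$ to $\ell$ and $a$ to $b$. Therefore
$$\sum_{g\in\mathcal G}|O_g|\le4m(m+25D). \tag{10}$$

If $m\ge50D$, then every $g\in\mathcal G$ has $|O_g|\ge m/2$. Thus (10) gives $|\mathcal G|=O(n)$, and (9) applies as before.

If $m<50D$, we cover the errors by the events $\{S\subseteq E_g\cap\ell\}$ and the events $\{b\in S\subseteq E_g\}$ with $b\in O_g$.

- The set $E_g\cap\ell$ depends only on the restriction of $g$ to $g^{-1}\ell$. Each restriction matches at least $0.4n$ pairs in $A\times B$, and each pair belongs to at most four restrictions. There are thus at most $10n$ events of the first kind, with total probability at most $10n^{-\delta}$.
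- By (10), there are $O(D^2)$ events of the second kind. Each has probability $(k/|E_g|)\Pr(S\subseteq E_g)=O(n^{-1-\delta}(\ln n)/D)$. Their total is $o(1)$.

**Deriving the certificate:** Every view now has margin $1-o(1)$. For $r=\lfloor(1-\delta)(\ln2)n/k\rfloor$, we have
$$\binom{n-r}k\Big/\binom nk\ge\Big(1-\frac r{n-k}\Big)^k\ge2^{-(1-\delta)-o(1)}.$$
Thus (1) holds for large $n$, and Lemma 1 covers the other attack types. Finally, $r=\big(\frac{1-\delta}{1+\delta}-o(1)\big)D/\log_2n$, and $\delta$ is arbitrary. ∎

## D. Proof of Theorems 5 and 3(b)

We write the proof for $\sigma>0$. For $\sigma=0$, replace each condition "at distance less than $\sigma$" or "less than $2\sigma$" by equality of the points.

**Finding separating sets:** For each pose $g$, form the bipartite graph on $A$ and $B$ that joins $a$ to $b$ when $\|a-gb\|<2\sigma$.

A matching of size $\mu$ yields two views with $\mu$ common points: choose distinct points in the intersections of the matched open $\sigma$-balls, and complete both views with further distinct points. Hence every matching has size at most $n-D$.

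By the deficiency form of Hall's theorem, some $U_g\subseteq A$ has at most $|U_g|-D$ neighbors. Choose $U_g$ as a function of the graph alone. By Fact 3, the family $\mathcal U$ of chosen sets has size $O(n^{24})$.

Let $U^\sigma$ be the set of points at distance less than $\sigma$ from $U$. We have two properties:

- A view of $A$ in pose $g$ has at least $|U|$ points in $gU^\sigma$, for every $U\in\mathcal U$.
- A view of $B$ in pose $g'$ has at most $|U|-D$ points in $gU^\sigma$, for every pose $g$ and $U=U_{g^{-1}g'}$. Indeed, each such point comes from a neighbor of $U$.

**Proof of Theorem 5:** Let $f(S)=1$ exactly when there is a pose $g$ such that
$$\frac{|S\cap gU^\sigma|}k>\frac{|U|-D/2}n\qquad\text{for all }U\in\mathcal U.$$

Let $T^*$ be obtained from a view by at most $D/4$ modifications. Each count in the two properties changes by at most $D/4$. Thus $f$ is correct on $S\subseteq T^*$ whenever
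$$\Big|\frac{|S\cap gU^\sigma|}k-\frac{|T^*\cap gU^\sigma|}n\Big|<\frac D{4n}\qquad\text{for all }g\text{ and }U\in\mathcal U.$$

By Fact 3, there are $O(n^{48})$ distinct sets $T^*\cap gU^\sigma$. By Fact 1, each violates this inequality with probability at most $2e^{-kD^2/(8n^2)}\le2n^{-50}$. The total is at most $1/4$ for large $n$. ∎

**Proof of Theorem 3(b):** Take $k=\lceil400(n/D)^2\ln n\rceil\le401(n/D)^2\ln n$. If $k>n$, the claimed bound is zero. Otherwise, Theorem 5 gives $\gamma\ge1/2$ on every view. For $r=\lfloor n/(5k)\rfloor$, the left side of (1) is at least $1-kr/n\ge4/5$. So (1) holds, and Lemma 1 completes the proof. ∎

## E. Proof of Theorem 4

Let $b$ be the least even integer that is at least $10/\varepsilon$. Put
$$d=\lceil14000\,k\ln b\rceil,\qquad N=b^{d+1},\qquad m=\lceil9\ln N\rceil,\qquad n=mN/2.$$
Then $k\le m\le10d\ln b$ and $\ln n=O(k\ln^2(1/\varepsilon))$.

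**Choosing sparse linear forms:** For each $i\le m$, draw four indices $j_{i1},\dots,j_{i4}$ independently and uniformly from $\{1,\dots,d\}$.

Consider the draws belonging to $t\le k$ values of $i$. If no index occurs exactly once among them, then at least $2t$ of the $4t$ draws repeat an earlier draw. This has probability at most $2^{4t}(4t/d)^{2t}$. A union bound gives a total of at most
$$\sum_{t=1}^k\Big(\frac{em}t\Big)^t\Big(\frac{256t^2}{d^2}\Big)^t\le\sum_{t\ge1}\Big(\frac{256\,emk}{d^2}\Big)^t<1.$$
Fix indices for which no such failure occurs. For $z\in\mathbb Z_b^d$, define
$$\psi_i(z)=z_{j_{i1}}+\dots+z_{j_{i4}}\pmod b.$$

Among any $t\le k$ of these forms, one contains a variable with coefficient 1 that is absent from the others. By induction, any $k$ coordinates of $\psi(z)$ are independent and uniform when $z$ is uniform.

**Building the objects:** Let ring $i$ be the horizontal circle of radius $i$ at height $i$ about the vertical axis. Place $N$ equally spaced sites $(i,x)$ on it, where $x\in\mathbb Z_N$. Put $a_i=1+\sum_{l=1}^4b^{j_{il}}$, which is invertible modulo $N$. For $\varphi\in\mathbb Z_N^m$, define the $n$-point cloud
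$$T(\varphi)=\{(i,x):\ (a_ix-\varphi_i)\bmod N\in[0,N/2)\}.$$

Rotation by $2\pi s/N$ maps $T(\varphi)$ to $T(\varphi+sa)$. Writing $\|\cdot\|_N$ for cyclic distance from zero, we have
$$\eta(T(\varphi),T(\varphi'))=\sum_i\|\varphi_i-\varphi'_i\|_N. \tag{11}$$

Take $A=T(0)$ and $B=T(b^dv)$, with $v$ uniform in $\mathbb Z_b^m$. For fixed $s$, the values $\|b^dv_i-sa_i\|_N$ are independent and lie in $[0,N/2]$. Their mean is $N/4$, because adding $b/2$ to $v_i$ replaces a value $t$ by $N/2-t$. By Fact 1, their sum is at most $mN/8=n/4$ with probability at most $e^{-m/8}<1/N$. Fix $v$ so that this happens for no $s$.

It remains to check the other poses. A pose can map a ring onto a ring only if it is the same ring, and distinct circles share at most two points. If a pose $g$ preserves at most one ring, then $|gA\cap B|\le N/2+2m^2\le n/2$. If it preserves two rings, it fixes their centers and is a rotation about the axis. Unless its angle is a multiple of $2\pi/N$, the overlap is empty. The separation is therefore at least $n/4$.

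**Constructing the attack:** For digits $z\in\{0,\dots,b-1\}^d$, put $s=\sum_jz_jb^{d-j}<b^d$. Modulo $N$, the number $b^js$ equals $z_jb^d$ plus a remainder in $[0,b^d)$. Hence
$$\|a_is-b^d\psi_i(z)\|_N\le5b^d.$$
The attacker makes the replacements
$$T(sa)\ \longmapsto\ T_1^*=T(b^d\psi(z)),\qquad T(b^dv+sa)\ \longmapsto\ T_2^*=T\big(b^d(v+\psi(z))\big).$$
By (11), each modifies at most $5mb^d=10n/b\le\varepsilon n$ points.

Now let $z$ be uniform. A set $S$ of at most $k$ sites meets at most $k$ rings. On those rings, both $\psi(z)$ and $v+\psi(z)$ are uniform. Thus $\Pr(S\subseteq T_1^*)=\Pr(S\subseteq T_2^*)$.

Both clouds have $n$ points, so their subsamples of any size at most $k$ have the same law. Consequently, for every $f$, the difference $p_1-p_2$ has the same expectation on $T_1^*$ and on $T_2^*$. It cannot be positive on every $T_1^*$ and negative on every $T_2^*$. ∎

## F. Proof of Theorem 6

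Let $q\equiv1\pmod4$ be a large prime, and put $n=(q-1)/2$. Identify $\mathbb Z_q$ with the vertices of a regular polygon. Let $A$ be the nonzero squares and $B$ the nonsquares.

**Bounding the separation:** We have $-A=A$ and $A\cap B=\emptyset$. For $s\ne0$, the identity $\sum_x\chi(x)\chi(x+s)=-1$ gives
$$|(A+s)\cap B|\le\frac14\sum_x(1+\chi(x))(1-\chi(x+s))=\frac{q+1}4.$$
The left side is an integer, so it is at most $n/2$. As in Lemma 2, every overlap is contained in one given by a symmetry of the polygon. The separation is therefore at least $n/2$.

**Bounding the lead:** The partition of space splits the vertices into at most $q$ nonempty cells $W$. Choose $s$ uniformly, and let $\tau_W$ be the total variation distance between $(A+s)\cap W$ and $(B+s)\cap W$.

Each cell contributes $1$, $0$, or $-1$ to the difference between the votes for labels 1 and 2. Thus the lead of the true label, averaged over $s$ and the two objects, is at most $\sum_W\tau_W$.

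Put $w=\frac14\log_2q$. At most $q/w$ cells have more than $w$ vertices, and each contributes at most 1.

For any other cell $W$ and any $z\in\{\pm1\}^W$, the number of $s\notin W$ with $\chi(x-s)=z_x$ for all $x\in W$ is
$$\sum_{s\notin W}\prod_{x\in W}\frac{1+z_x\chi(x-s)}2=q2^{-|W|}+O(w\sqrt q).$$
Here we restored the at most $w$ omitted terms, expanded the product, and used Fact 5. Both intersections are therefore within $O(2^ww/\sqrt q)$ of a uniform subset of $W$ in total variation. So $\tau_W=O(q^{-1/4}\ln q)$.

Altogether, $\sum_W\tau_W\le q/w+O(q^{3/4}\ln q)=O(n/\ln n)$. On some view, the true label leads by at most this amount. That view is misclassified or has a certificate of $O(n/\ln n)$. ∎
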